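# On the least possible bias of eigenvalues in principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix a covariance matrix with eigenvalues $\lambda_j$, and let the population range over all distributions with that covariance. We determine how small the bias of the sum of the $k$ greatest sample eigenvalues can be, with the sharp constant and with no relation assumed between the dimension and the sample size. The answer is governed by the equation $\sum_j \lambda_j/(\sqrt z-\sqrt{\lambda_j})^2=n$. In general the normal population is not optimal, and other populations can be consistent even when the dimension is proportional to the sample size.

## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be drawn independently from a centered population with positive definite covariance matrix $\Sigma$. Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\Sigma$, and $\ell_1\ge\dots\ge\ell_d$ for those of
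$$S=\frac1n\sum_{i=1}^n x_ix_i^\top .$$
Principal component analysis (PCA) reports $\sum_{i\le k}\ell_i$ as the variance explained by $k$ components. On average this overestimates
$$\Lambda:=\lambda_1+\dots+\lambda_k .$$

Akama and Uwano [1] give a sufficient condition, which includes $d/n\to0$, for this sum to be consistent when the population is a Latała distribution. This is a linear image of a product of densities proportional to $\exp(-|y|^{r_i})$, $r_i\in[1,2]$. Part of their argument is distribution-free, and they close by pointing to distribution-free behavior of large random matrices. This suggests a converse question. *How much of the overestimate is forced by $\Sigma$ and $n$ alone, whatever the population is?*

The closest work known to us is of three kinds.

- For independent coordinates and $d/n\to c$, the limit of $\ell_1$ is $(1+\sqrt c)^2$ if $\Sigma=I$ [13], and it is known for spiked $\Sigma$ [2]. Independence can be relaxed to concentration of projections [5]. For general $\Sigma$ there are bounds up to constant factors for normal and sub-Gaussian populations [8, 11].
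- For more general random matrices, the spectral edge is close to that of a free operator [3, 4], which is given by Lehner's variational formula [10]. These results require certain parameters of the distribution to be small.
- Haikin, Zamir and Gavish [7] bound the spectral moments of orders two to four from below, for random subsets of an arbitrary unit-norm frame. Yaskov [12] applies a leave-one-out identity to arbitrary isotropic populations to obtain necessary conditions for the Marchenko–Pastur law.

None of these minimizes the leading eigenvalues over the populations with a given covariance. To state the minimum, for $t>0$ let $z_i(t)$ be the unique solution $z>\lambda_i$ of
$$\sum_{j=i}^d\frac{\lambda_j}{(\sqrt z-\sqrt{\lambda_j})^2}=t,\qquad\text{and put}\qquad \beta(t):=\sum_{i=1}^k\bigl(z_i(t)-\lambda_i\bigr).\tag{1}$$

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$ there is $C$ such that the following hold for all $n,d,\Sigma$ and all $1\le k\le\min(d,n/C)$.*

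*(i) Every population with covariance $\Sigma$ satisfies*
$$\mathbb E\sum_{i=1}^k\ell_i-\Lambda\ \ge\ \beta\bigl((1+\varepsilon)n\bigr)-C\sqrt{k/n}\,\Lambda .$$

*(ii) Some population with covariance $\Sigma$, a finite mixture of possibly degenerate centered normal distributions, satisfies*
$$\mathbb E\Bigl|\sum_{i=1}^k\ell_i-\Lambda\Bigr|\ \le\ \beta\bigl((1-\varepsilon)n\bigr)+C\sqrt{k/n}\,\Lambda .$$

No moment beyond the second is assumed. The order of the remainder in (i) cannot be improved: if $\Sigma=I$ and $k=d$, the bias is zero and $\beta(n)$ has order $\sqrt{k/n}\,\Lambda$.

**Corollary 1.2.** *In the following limits, $d$ and $\Sigma$ may vary arbitrarily.*

*(a) If $k=o(n)$, the infimum of $\mathbb E\sum_{i\le k}\ell_i$ over the populations with covariance $\Sigma$ is $(1+o(1))\sum_{i\le k}z_i(n)$. Some sequence of such populations has $\sum_{i\le k}\ell_i/\Lambda\to1$ in mean if and only if $\beta(n)=o(\Lambda)$.*

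*(b) Let $z>\lambda_1$. Suppose that $N:=\sum_j\lambda_j/(\sqrt z-\sqrt{\lambda_j})^2\to\infty$ and that its first term is $o(N)$. Then the least sample size at which some population with covariance $\Sigma$ has $\mathbb E\ell_1\le z$ is $(1+o(1))N$.*

For $\Sigma=I$, equation (1) returns the classical edge $z_1(n)=(1+\sqrt{d/n})^2$. For other $\Sigma$ it departs from the classical formulas. If $\Sigma=\operatorname{diag}(\theta,1,\dots,1)$ with $\theta>1+\sqrt c$ and $d/n\to c$, a normal population has $\ell_1\to\theta+c\theta/(\theta-1)$ [2]. The least possible limit of $\mathbb E\ell_1$ is instead $\max\{\theta,(1+\sqrt c)^2\}$.

Even the order of the bias can differ. Let $\Sigma$ have $d_1$ eigenvalues equal to $1$ and $d_2$ equal to $1/4$, where $k=o(d_1)$, $d_1=o(n)$ and $d_2/n\to c$. If $c<1$, Theorem 1.1 shows that the least bias is
$$(2+o(1))\,k\sqrt{\frac{d_1}{n-d_2}},$$
whereas for $c>1$ every population has bias at least of order $k$. A normal population, or a Latała population with independent principal components, has bias at least $kd_2/(4n)$ in both cases. To see this, test the $n\times n$ Gram matrix on the span of the first $k$ principal component score vectors, which is independent of the other scores.

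The population in (ii) draws each datum from a single narrow band of the spectrum of $\Sigma$. An isotropic two-block mixture of this kind is recalled in [12]. The main work is (i). We show that a small bias itself forces the regularity that results on spectral edges usually assume, after $O(k)$ directions are discarded. A matrix Dyson equation then holds approximately, and a counting argument extracts (1) from it.

Section 2 passes to Poisson samples and removes heavy tails. Section 3 proves concentration and delocalization. Section 4 bounds the sample size needed to keep the eigenvalues below a given level. Section 5 proves Theorem 1.1 and Corollary 1.2.

## 2 Poisson samples with unbounded data

All projections are orthogonal. For a symmetric matrix $A$, let $\lambda_j(A)$ be its $j$th greatest eigenvalue, and put
$$F_s(A):=\max\{\operatorname{tr}PA: P\text{ a projection of rank}\le s\}=\sum_{j\le s}\lambda_j(A)_+ .$$
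The function $F_s$ is convex, monotone and positively homogeneous, and $F_s/s$ is nonincreasing in $s$. If $\|T\|\le1$, then $\lambda_j(TAT^\top)_+\le\lambda_j(A)_+$.

Let $\mu$ be a finite measure on $\mathbb R^d$ with finite second moment, and let $\mathcal N$ be a Poisson process with intensity $\mu$. Define
$$X=X(\mu):=\sum_{u\in\mathcal N}uu^\top-\int uu^\top d\mu .$$
We use the Mecke formula and the Poincaré inequality.

**Proposition 2.1** ([9, Theorems 4.1 and 18.7]). *For nonnegative or integrable $h$, and square integrable $G$,*
$$\mathbb E\sum_{u\in\mathcal N}h(u,\mathcal N)=\int\mathbb E\,h(u,\mathcal N+\delta_u)\,d\mu,\qquad \operatorname{Var}G\le\int\mathbb E|G(\mathcal N+\delta_u)-G(\mathcal N)|^2d\mu .$$

If $\mu'\le\mu$, then $X(\mu)$ is distributed as $X(\mu')$ plus an independent centered matrix. Hence Jensen's inequality gives
$$\mathbb EF_s(X(\mu'))\le\mathbb EF_s(X(\mu)).\tag{2}$$
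The same inequality holds when $\mu'$ is the image of $\mu$ under a linear contraction.

**Lemma 2.2.** *If $\mathbb EF_r(X)\le rt/50$ with $t>0$, there is a projection $P$ of corank less than $r$ such that*
$$\int_{|Pu|^2\le4t}|Pu|^2\,Puu^\top P\,d\mu\preceq2t^2I,\qquad\int_{|Pu|^2>4t}|Pu|^2d\mu\le rt .$$

*Proof.* By scaling, let $t=1$. We change coordinates as in M-estimation of scatter. Let $\psi(0)=0$ and $\psi'(y)=\min(y,2)$. The function
$$\log\det H-\operatorname{tr}H-\int\psi(u^\top Hu)\,d\mu$$
attains its maximum over $H\succ0$. At the maximum, with $w=H^{1/2}u$,
$$\int\min(|w|^2,2)\,uu^\top d\mu=H^{-1}-I,\qquad\int\min(|w|^2,2)\,ww^\top d\mu=I-H.\tag{3}$$
In particular $H\preceq I$. Split $H^{1/2}XH^{1/2}=X_0+X_1$ according as $|w|^2\le2$ or $|w|^2>2$. By (2), $\mathbb EF_r(X_i)\le r/50$ for $i=0,1$.

Put $\Gamma_1=\int_{|w|^2>2}ww^\top d\mu$, so that $\Gamma_1\preceq I/2$. Let $B$ be the number of points with $|w|^2>2$; given $B$, these points are i.i.d. Writing $B$ as a sum of $r$ i.i.d. Poisson variables and counting the nonzero ones shows $\mathbb E\min(B,r)\ge\frac12\min(\mathbb EB,r)$. Test $X_1$ on the span of the first $\min(B,r)$ points. Each contributes at least $|w|^2-\frac12\ge\frac34|w|^2$, so
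$$r/50\ge\tfrac38\min(\operatorname{tr}\Gamma_1,2r).$$
Thus $\operatorname{tr}\Gamma_1\le r/16$.

Let $P$ be the spectral projection of $H$ for $[\frac12,1]$. Then $|Pu|^2\le2|w|^2$ and $P(H^{-1}-I)P\preceq I$. Together with (3) and the bound on $\operatorname{tr}\Gamma_1$, this gives both asserted inequalities.

It remains to bound the corank $s$ of $P$. Suppose $s\ge r$. We have $V:=\mathbb EX_0^2=I-H-2\Gamma_1\preceq I$ and $\operatorname{tr}(I-P)V\ge s/4$. With $A=ww^\top$ and integrals over $|w|^2\le2$,
$$\mathbb EX_0^4=\int A^4+V^2+\int AVA+\iint AA'AA'\preceq(4+1+1+1)I .$$
The last term is bounded using $|\xi^\top AA'AA'\xi|\le|A'A\xi|\,|AA'\xi|$ and the Cauchy–Schwarz inequality.

The probability measure $f\mapsto\mathbb E\operatorname{tr}[(I-P)f(X_0)]/s$ therefore has mean zero, second moment at least $1/4$ and fourth moment at most $7$. By Hölder's inequality its first absolute moment is at least $448^{-1/2}$. Hence
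$$s/43\le\mathbb E\operatorname{tr}[(I-P)(X_0)_+]\le\mathbb EF_s(X_0)\le s/50,$$
a contradiction. ∎

## 3 Concentration and delocalization

**Definition 3.1.** The measure $\mu$ is *$(L,r)$-regular* if
$$|u|^2\le L\ \ \mu\text{-a.e.},\qquad\int|u|^2uu^\top d\mu\preceq LI,\qquad\mathbb EF_r(X)\le Lr .$$

Regularity is preserved when $r$ is increased, and when $\mu$ is replaced by its image under a projection. Put $W=\sum_{u\in\mathcal N}|u|^2uu^\top$.

**Lemma 3.2.** *If $\mu$ is $(L,r)$-regular and $s\ge r$, then*
$$\operatorname{Var}F_s(X)\le\mathbb EF_s(W)\le(L^2+L)s .$$

*Proof.* Let the projection $P_*$ attain $F_s(X)$. For $u\in\mathcal N$ we have $0\le F_s(X)-F_s(X-uu^\top)\le|P_*u|^2$. By both parts of Proposition 2.1,
$$\operatorname{Var}F_s(X)\le\mathbb E\sum_{u\in\mathcal N}|P_*u|^4\le\mathbb E\operatorname{tr}P_*W\le\mathbb EF_s(W).$$
Now retain each point independently with probability $|u|^2/L$, and let $X'$ be the centered matrix of the retained process. Then $W-\mathbb EW=L\,\mathbb E[X'\mid\mathcal N]$. Jensen's inequality and (2) give $\mathbb EF_s(W-\mathbb EW)\le L^2s$. Finally $\mathbb EW\preceq LI$. ∎

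**Lemma 3.3.** *For $L,\delta>0$ there is $C(L,\delta)$ with the following property. For every $(L,r)$-regular $\mu$, there is a subspace of codimension at most $C(L,\delta)r$ in which all unit vectors $\xi$ satisfy $\int(\xi^\top u)^4d\mu\le\delta$.*

*Proof.* Take a maximal orthonormal family $\xi_1,\dots,\xi_s$ violating the inequality. It suffices to bound $s$. Put $Y_a=\xi_a^\top X\xi_a$. With $y=(\xi_a^\top u)^2\in[0,L]$ we have $\delta<\int y^2d\mu\le L$. So for $\theta>0$,
$$\tfrac12\theta^2\delta\le\log\mathbb Ee^{\theta Y_a}=\int(e^{\theta y}-1-\theta y)\,d\mu\le\tfrac12\theta^2Le^{\theta L}.$$
Choose $\theta$ with $\theta^2\delta/2\ge\theta(L+1)+\log2$. The Paley–Zygmund inequality for $e^{\theta Y_a}$ gives $\mathbb P(Y_a\ge L+1)\ge c_1$, where $c_1>0$ depends only on $L,\delta$.

Let $r\le s'\le s$. The $s'$ greatest of the numbers $(Y_a)_+$ have sum at most $F_{s'}(X)$, and each of the others is at most $F_{s'}(X)/s'$. Since $\mathbb EF_{s'}(X)\le Ls'$, Lemma 3.2 yields
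$$c_1s\le\mathbb E\sum_a(Y_a-L)_+\le Ls'+s\sqrt{(L^2+L)/s'} .$$
Take $s'=r\lceil4(L^2+L)/c_1^2\rceil$. Then either $s<s'$ or $s\le2Ls'/c_1$. ∎

## 4 Sample size required by a spectral bound

We now consider sequences of measures, in arbitrary dimensions, together with integers $r,m$ such that $m/r\to\infty$. The index of the sequence is suppressed. Call a matrix *negligible* if it is the sum of a matrix of norm $o(1)$ and a matrix of rank $o(m)$. Matrices of trace norm $o(m)$ are negligible, and so are products of negligible matrices with bounded ones.

**Proposition 4.1.** *Fix $L$ and $0<a<z$. Suppose that $\mu$ is $(L,r)$-regular, that $\sup_{|\xi|=1}\int(\xi^\top u)^4d\mu\to0$, and that $\mathbb P(\lambda_r(X)\le a)$ is bounded away from zero. Then there are a constant $q_0<1$ and matrices $Q\succ0$ such that, with $q=q(u)=u^\top Qu$,*
$$\int_{q>q_0}|u|^2d\mu=o(m),\qquad Q^{-1}+\int_{q\le q_0}\frac q{1-q}\,uu^\top d\mu-zI\ \text{ is negligible.}$$

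*Proof.* Implied constants depend only on $L,a,z$. We ignore the point $u=0$.

*Step 1: few eigenvalues are large.* Put $a'=(a+z)/2$ and $s=\lceil\sqrt{rm}\rceil$. The variable $(F_{2s}(X)-F_s(X))/s$ lies between $\lambda_{2s}(X)_+$ and $\lambda_r(X)_+$. Its variance tends to zero by Lemma 3.2, so its mean is at most $a+o(1)$. Hence the event $\Omega$ that at most $2s$ eigenvalues of $X$ exceed $a'$ has probability tending to one. Choose $\delta\to0$ with
$$\delta\ge\max\Bigl\{\mathbb P(\Omega^c),\ \sqrt{s/m},\ \sup_{|\xi|=1}\int(\xi^\top u)^4d\mu\Bigr\},$$
and put $\eta=\delta^{1/8}$ and $\zeta=z+i\eta$.

Let $f(y)=1/(z-\min(y,a'))$, $K=1/(z-a')$ and $Q=\mathbb Ef(X)$. Since $\mathbb EX^2\preceq LI$, Jensen's inequality gives $(z+\sqrt L)^{-1}I\preceq Q\preceq KI$. Also
$$|(\zeta-y)^{-1}-f(y)|=O\bigl(\eta+\eta^{-1}1_{y>a'}\bigr).\tag{4}$$

Let $R=(\zeta-X)^{-1}$, and let $\Pi$ be the spectral projection of $X$ for $(a',\infty)$. A superscript $u$ means that $X$ is replaced by $X^u=X+uu^\top$. With $\hat u=u/|u|$, put
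$$h(u)=\mathbb E\bigl[1_\Omega(|\Pi\hat u|^2+|\Pi^u\hat u|^2)\bigr].$$
On $\Omega$ the rank of $\Pi^u$ is at most $2s+1$. The Mecke formula and Lemma 3.2 therefore give
$$\int h\,|u|^4d\mu\le2Ls+\mathbb EF_{2s+1}(W)=O(s).$$
Thus the set $\mathcal A=\{h>\delta\}$ satisfies
$$\int_{\mathcal A}|u|^4d\mu=O(\delta m),\qquad\mathbb E|\Pi\hat u|^2,\ \mathbb E|\Pi^u\hat u|^2\le2\delta\quad(u\notin\mathcal A).\tag{5}$$

*Step 2: quadratic forms.* Put $p=u^\top R^uu$, $q_1=u^\top Ru$ and $p_0=u^\top f(X^u)u\in[0,KL]$. The resolvent identity gives
$$R^u-R=(1+p)Ruu^\top R,\qquad(R^u-R)u=pRu,\qquad(1-q_1)(1+p)=1.\tag{6}$$
By the Poincaré inequality and the first identity,
$$\operatorname{Var}q_1\le O(\eta^{-2})\,\mathbb E\int|u^\top Rw|^4d\mu(w)=O(\eta^{-6}\delta|u|^4)=O(\eta^2|u|^4).$$

Let $u\notin\mathcal A$, and write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm. By (4), (5) and the variance bound,
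$$\|p-p_0\|_2+\|q_1-q\|_2=O(\eta|u|^2).$$
At an outcome where both differences are $O(\eta)$, the last identity of (6) gives $1-q=1/(1+p_0)+O(\eta)$. So eventually $q\le q_0:=1-1/(2+KL)$ for all $u\notin\mathcal A$.

Moreover $(1-q)p-q=(q_1-q)(1+p)$, where $|1+p|=O(1+\eta^{-1}|\Pi^u\hat u|^2)$ and $|q_1-q|=O(|u|^2/\eta)$. Consequently
$$\Bigl\|p-\frac q{1-q}\Bigr\|_2=O\bigl((\eta+\eta^{-2}\sqrt\delta)|u|^2\bigr)=O(\eta|u|^2)\qquad(u\notin\mathcal A).\tag{7}$$
On $\{q>q_0\}\subset\mathcal A$ we have $|u|^2\ge q_0/K$, so (5) proves the first assertion.

*Step 3: the equation.* Put $M=\int_{\mathcal A^c}\frac q{1-q}uu^\top d\mu$, which is bounded in norm. By the Mecke formula and (6),
$$\zeta\,\mathbb ER-I=\mathbb E[RX]=\int\mathbb E[pR]\,uu^\top d\mu=(\mathbb ER)M+D_1+D_2,$$
where
$$D_1=\int_{\mathcal A}\mathbb E[pR]\,uu^\top d\mu,\qquad D_2=\int_{\mathcal A^c}\mathbb E\Bigl[\Bigl(p-\frac q{1-q}\Bigr)R\Bigr]uu^\top d\mu .$$
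The trace norm of $D_1$ is at most $\eta^{-2}\int_{\mathcal A}|u|^4d\mu=o(m)$. For unit vectors $\xi,\xi'$, the Cauchy–Schwarz inequality and (7) give
$$|\xi^\top D_2\xi'|^2\le O(\eta^2)\Bigl(\mathbb E\int|u|^2|\xi^\top Ru|^2d\mu\Bigr)\int|u|^2(u^\top\xi')^2d\mu=O(\eta^2)\,\mathbb E|R\xi|^2 .$$

The matrix $\mathbb E[1_\Omega\Pi]$ has trace at most $2s$. So on a subspace of codimension at most $2s/\delta=o(m)$, every unit vector has $\mathbb E|\Pi\xi|^2\le2\delta$. For these vectors, (4) gives $\mathbb E|(R-f(X))\xi|^2=O(\eta^2)$, and hence $\mathbb E|R\xi|^2=O(1)$. Thus $D_2$ and $\mathbb ER-Q$ are negligible.

It follows that $Q(zI-M)-I$ is negligible, and so is $zI-M-Q^{-1}$. Enlarging the domain of $M$ from $\mathcal A^c$ to $\{q\le q_0\}$ changes it by trace norm $o(m)$, by (5). ∎

The matrix in Proposition 4.1 is a Poisson analogue of the one in Lehner's formula [10]. It depends on the unknown measure $\mu$. The next lemma eliminates everything about $\mu$ except its mass and second moment. Define
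$$\chi(\gamma):=\bigl(\sqrt{1+1/\gamma}-1\bigr)^{-2}=\gamma\bigl(\sqrt{1+\gamma}+\sqrt\gamma\bigr)^2,\qquad\chi(0)=0 .$$
This function is increasing, is Lipschitz on $[0,2]$, and satisfies $\chi(\tau\gamma)\le\tau^2\chi(\gamma)$ for $\tau\ge1$.

**Lemma 4.2.** *Let $\mu$ have mass at most $n$, and put $\Gamma=\int uu^\top d\mu$. Suppose that $Q\succ0$, that $q=u^\top Qu<1$ a.e., and that*
$$Q^{-1}+\int\frac q{1-q}\,uu^\top d\mu\preceq zI$$
*as quadratic forms on a subspace of codimension $m_0$. Then $\sum_{j>m_0}\chi(\lambda_j(\Gamma)/z)\le n$.*

*Proof.* Put $T=\int_{u\ne0}q^{-1}uu^\top d\mu$ and $\nu_j=\lambda_j(Q^{1/2}TQ^{1/2})$. Then $\sum_j\nu_j=\operatorname{tr}QT\le n$.

If $\nu>\nu_j$, then $Q^{-1}\succeq T/\nu$ on a subspace of codimension $j-1$. By the Cauchy–Schwarz inequality,
$$\frac1{\nu q}+\frac q{1-q}=\frac1{\nu q}+\frac1{1-q}-1\ge(1+\nu^{-1/2})^2-1 .$$
Hence $\bigl((1+\nu^{-1/2})^2-1\bigr)\Gamma\preceq zI$ on a subspace of codimension at most $m_0+j-1$. By the minimax principle, $\chi(\lambda_{m_0+j}(\Gamma)/z)\le\nu$. Let $\nu\downarrow\nu_j$ and sum over $j$. ∎

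**Theorem 4.3.** *For every $\varepsilon>0$ there is $C$ with the following property. Let $S^*=\sum vv^\top$, summed over a Poisson process of total intensity $n$, and let $\mathbb ES^*=\Sigma\succ0$. If $\mathbb EF_r(S^*)<rb$ and $Cr\le m\le n$, then*
$$\sum_{j>m}\frac{\lambda_j}{(\sqrt b-\sqrt{\lambda_j})^2}\le(1+\varepsilon)n .$$

*Proof.* By Jensen's inequality, $b>\lambda_r$. If the theorem fails, there is a sequence of counterexamples with $m/r\to\infty$, and necessarily $d>m$. In this proof $\ell_i$ denotes $\lambda_i(S^*)$.

*Step 1: normalization.* Take $\Sigma$ diagonal. Put $m_1=10^6r$, $m_2=m_1+r$, and
$$\Delta_0=b-\lambda_{m_2},\qquad\Delta=\operatorname{diag}\bigl(b-\min(\lambda_j,\lambda_{m_2})\bigr).$$
Let $\mu$ be the intensity of the points $u=\Delta^{-1/2}v$. Then $X=\Delta^{-1/2}(S^*-\Sigma)\Delta^{-1/2}$ and $\Gamma:=\int uu^\top d\mu=\Sigma\Delta^{-1}$. Since $\Sigma+\Delta\succeq bI$ and $\Delta\succeq\Delta_0I$,
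$$\lambda_i(X)\le1+(\ell_i-b)_+/\Delta_0 .\tag{8}$$

Define
$$Y=\frac{F_r(S^*)/r-b}{\Delta_0},\qquad Z=\frac{(b-F_{m_1}(S^*)/m_1)_+}{\Delta_0}.$$
Then $\mathbb EY\le0$ and $Y\ge-Z$, so $\mathbb EY_+\le\mathbb EZ$. From $F_{m_1}(S^*)\le F_r(S^*)+(m_1-r)\ell_r$ we get $(b-\ell_r)_+\le\Delta_0(Y_++2Z)$. Hence
$$\sum_{i\le r}(\ell_i-b)_+\le F_r(S^*)-rb+r(b-\ell_r)_+\le2r\Delta_0(Y_++Z).$$
By (8), $\mathbb EF_r(X)\le rt/50$, where $t:=50(1+4\|Z\|_2)$. This number is finite because $Z\le b/\Delta_0$.

*Step 2: $t$ is bounded.* Take $P$ from Lemma 2.2. Let $\mu_0$ be the image under $P$ of the restriction of $\mu$ to $\{|Pu|^2\le4t\}$. Build $X_0=X(\mu_0)$ from the same points. Then
$$X_0\preceq PXP+\Gamma_1,\qquad\Gamma_1:=\int_{|Pu|^2>4t}Puu^\top P\,d\mu,\qquad\operatorname{tr}\Gamma_1\le rt.\tag{9}$$

Let $P_1$ project onto an $m_1$-dimensional subspace lying both in the range of $P$ and in the span of the first $m_2$ coordinates. There $\Delta=\Delta_0I$, so
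$$F_{m_1}(S^*)\ge\operatorname{tr}P_1S^*\ge m_1(b-\Delta_0)+\Delta_0(\operatorname{tr}P_1X_0-rt).$$
Also $\mathbb E(\operatorname{tr}P_1X_0)^2=\int|P_1u|^4d\mu_0\le2t^2m_1$. Therefore
$$\|Z\|_2\le1+t\bigl(r/m_1+\sqrt{2/m_1}\bigr)\le1+t/400 .$$
By the definition of $t$, this gives $t\le500$ and $\|Z\|_2\le3$. In particular, using (2), $\mu_0$ is $(L,r)$-regular for an absolute constant $L$.

*Step 3: applying the equation.* Fix $\kappa\in(0,1)$ and let $\rho=\mathbb P(Y\le\kappa)$. Since $0\ge\mathbb EY\ge\kappa(1-\rho)-3\sqrt\rho$, the number $\rho$ is bounded away from zero. When $Y\le\kappa$, (8), (9) and Weyl's inequality give
$$\lambda_{r'}(X_0)\le1+2\kappa,\qquad r':=r+\lceil500r/\kappa\rceil .$$

Apply Lemma 3.3 to $\mu_0$, with $\delta\to0$ slowly. This gives a projection $P'$ of corank $o(m)$ such that the image $\mu_1$ of $\mu_0$ under $P'$ satisfies the hypotheses of Proposition 4.1, with $r'$ in place of $r$, $a=1+2\kappa$ and $z=1+3\kappa$.

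A symmetric negligible matrix has only $o(m)$ eigenvalues above $\kappa$. So Lemma 4.2 applies to the restriction of $\mu_1$ to $\{q\le q_0\}$, with $1+4\kappa$ in place of $z$. For $\Gamma'=\int_{q\le q_0}uu^\top d\mu_1$ and some $m_0=o(m)$, it gives
$$\sum_{j>m_0}\chi(\lambda_j(\Gamma'))\le(1+4\kappa)^2n.\tag{10}$$

*Step 4: returning to $\Sigma$.* Put $\Gamma''=P'P\Gamma PP'$. Then $\Gamma''-\Gamma$ has rank $o(m)$, and $\Gamma''-\Gamma'$ is positive semidefinite with trace $o(m)$. The numbers $\tau_j=\lambda_j(\Gamma'')-\lambda_j(\Gamma')$ are thus nonnegative with sum $o(m)$. By Weyl's inequality there is $m_3=o(m)$ such that
$$\lambda_{j+m_3}(\Gamma)\le\lambda_j(\Gamma')+\min(\kappa,\tau_j)\qquad(j+m_3\le d).$$

For $0\le\tau\le\kappa$ we have $\chi(\gamma+\tau)\le(1+\kappa)^2\chi(\gamma)+O(\tau)$, as one sees by treating $\gamma\ge1$ and $\gamma<1$ separately. So (10) gives
$$\sum_{j>m}\chi(\lambda_j(\Gamma))\le(1+4\kappa)^4n+o(m).$$
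For $j>m$ we have $\lambda_j(\Gamma)=\lambda_j/(b-\lambda_j)$, and hence $\chi(\lambda_j(\Gamma))=\lambda_j/(\sqrt b-\sqrt{\lambda_j})^2$. Since $m\le n$, a small enough $\kappa$ gives a contradiction. ∎

## 5 Least bias of the sum of eigenvalues

In this section $C$ denotes constants depending only on $\varepsilon$, and $n/k$ is large enough in terms of $\varepsilon$.

**Lemma 5.1.** *We have $z_1(t)\ge z_2(t)\ge\cdots$. For $\tau\ge1$,*
$$z_i(\tau t)\ge z_i(t)/\tau,\qquad\beta(\tau t)\le\beta(t)/\sqrt\tau .$$

*Proof.* The sum in (1) decreases in both $i$ and $z$, which gives the first claim. Replacing $z$ by $\tau z$ divides it by at least $\tau$, which gives the second.

For the third, let $z=z_i(t)$ and $\sqrt{z'}=\sqrt{\lambda_i}+(\sqrt z-\sqrt{\lambda_i})/\sqrt\tau$. Then $\sqrt{z'}-\sqrt{\lambda_j}\ge(\sqrt z-\sqrt{\lambda_j})/\sqrt\tau$ for $j\ge i$, so $z_i(\tau t)\le z'$. Finally $z'-\lambda_i\le(z-\lambda_i)/\sqrt\tau$. ∎

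**Proof of Theorem 1.1 (i).** Averaging over subsamples and using convexity shows that $\mathbb EF_k(S)$ is nonincreasing in the sample size. Let $S^*=n^{-1}\sum_{i\le n^*}x_ix_i^\top$, where $n^*$ is an independent Poisson variable of mean $n$. Then
$$\Lambda\le\mathbb EF_k(S^*)\le\mathbb E\max(1,n^*/n)\cdot\mathbb EF_k(S)\le(1+n^{-1/2})\,\mathbb EF_k(S).\tag{11}$$

Let $C_1$ be an integer for which Theorem 4.3 holds with $\varepsilon/4$. Put $m=C_1k$, and define $\theta$ by $(m+k)/\theta^2=\varepsilon n/4$. Then $n^{-1/2}\le\theta\le1$ and $\theta\le C\sqrt{k/n}$. Define $b>\lambda_k$ by
$$\sum_{i\le k}\max(b,\lambda_i)=\mathbb EF_k(S^*)+\theta\Lambda .$$

Let $k_0<k$ be the number of $\lambda_i$ exceeding $b$, and put $r=k-k_0$. Let $P_0$ project onto the first $k_0$ eigenvectors of $\Sigma$, and let $S'$ be the compression of $S^*$ to their orthogonal complement. Since $F_k(S^*)\ge\operatorname{tr}P_0S^*+F_r(S')$, we have $\mathbb EF_r(S')<rb$. Theorem 4.3 applied to $S'$ gives
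$$\sum_{j>m+k}\frac{\lambda_j}{(\sqrt b-\sqrt{\lambda_j})^2}\le(1+\varepsilon/4)n .$$

For $i\le k$, evaluate the sum in (1) at $z=\max\{b,(1+\theta)^2\lambda_i\}$. Each term with $j\le m+k$ is at most $\theta^{-2}$, so the whole sum is at most $(1+\varepsilon/2)n$. Hence
$$z_i\bigl((1+\varepsilon/2)n\bigr)\le\max(b,\lambda_i)+3\theta\lambda_i .$$
Summing over $i$ and using (11),
$$\beta\bigl((1+\varepsilon/2)n\bigr)\le(1+n^{-1/2})\bigl(\mathbb EF_k(S)-\Lambda\bigr)+5\theta\Lambda .$$
By Lemma 5.1, the left side is at least $(1+n^{-1/2})\beta((1+\varepsilon)n)$ for large $n$. ∎

**Proof of Theorem 1.1 (ii).** Take $\Sigma$ diagonal. Put $h=\varepsilon/20$, $n'=(1-\varepsilon/2)n$, $z=z_k(n')$, and $g_j=\sqrt z-\sqrt{\lambda_j}$ for $j\ge k$. By (1), $g_k^2\ge\lambda_k/n$. With $G_a=(1+h)^{a-1}g_k$, partition the coordinates into
$$J_0=\{1,\dots,k\},\qquad J_a=\{j>k:G_a\le g_j<G_{a+1}\}\quad(a\ge1),$$
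omitting empty sets. Let $\Sigma_a$ be the corresponding blocks of $\Sigma$, and put
$$n_0=hn,\qquad n_a=(1+h)^4\sum_{j\in J_a}\frac{\lambda_j}{g_j^2}+\frac{h^2n}{(1+h)^a}\quad(a\ge1).$$
Then $\sum_an_a\le2hn+(1+h)^4n'\le n$.

With probability $n_a/n$, draw $x$ from $N(0,(n/n_a)\Sigma_a)$ on the coordinates $J_a$, the other coordinates being zero. With the remaining probability put $x=0$. This population has covariance $\Sigma$, and $S$ is block diagonal with blocks $S_a$.

For a standard normal matrix $\Xi$ with $N$ columns, the Chevet–Gordon inequality [6] and Gaussian concentration give
$$\mathbb P\bigl(\|A\Xi\|>\|A\|(\sqrt N+y)+\|A\|_F\bigr)\le e^{-y^2/2}\qquad(y>0).$$
The number $N_a$ of data in block $a$ satisfies $\mathbb P(\sqrt{N_a}>\sqrt{n_a}+y)\le e^{-y^2}$, by Chernoff's bound. For $a\ge1$ we have $\|\Sigma_a\|^{1/2}\le\sqrt z-G_a$ and $(\operatorname{tr}\Sigma_a/n_a)^{1/2}\le G_a/(1+h)$. Therefore
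$$\|S_a\|^{1/2}\le\sqrt z-\frac{hG_a}{1+h}+\omega_a\sqrt{\lambda_k/n_a},$$
where $\omega_a\ge0$ and $\mathbb E\omega_a^6$ is bounded by an absolute constant.

Let $U=\max_{a\ge1}\|S_a\|$, with $U=0$ if $k=d$. Using $(x-y)_+^2\le x^6/y^4$ for $x\ge0$ and $y>0$,
$$\mathbb E(\sqrt U-\sqrt z)_+^2\le C\sum_{a\ge1}\frac{\lambda_k^3}{n_a^3G_a^4}\le\frac{C\lambda_k^3}{n^3g_k^4}\sum_{a\ge1}(1+h)^{-a}\le\frac{Cz}n .$$
Hence $\mathbb E(U-z)_+\le Cz/\sqrt n$.

For the first block, put $D=\sum_{i\le k}|\lambda_i(S_0)-\lambda_i|$. By the Hoffman–Wielandt inequality,
$$\mathbb ED\le\sqrt k\,\bigl(\mathbb E\|S_0-\Sigma_0\|_F^2\bigr)^{1/2}\le\sqrt{3k/(hn)}\,\Lambda .$$

For $i\le k$ we have $\lambda_i(S_0)\le\ell_i\le\max\{\lambda_i(S_0),U\}$ and $\max(\lambda_i,z)\le z_i(n')$. Thus
$$|F_k(S)-\Lambda|\le\beta(n')+D+k(U-z)_+ .$$
Since $kz\le\Lambda+\beta(n')$, the expectation is at most $(1+C/\sqrt n)\beta(n')+C\sqrt{k/n}\,\Lambda$. By Lemma 5.1, the first term is at most $\beta((1-\varepsilon)n)$ for large $n$. ∎

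**Proof of Corollary 1.2.** (a) By Lemma 5.1,
$$\Lambda+\beta((1+\varepsilon)n)\ge\frac{\Lambda+\beta(n)}{1+\varepsilon},\qquad\Lambda+\beta((1-\varepsilon)n)\le\frac{\Lambda+\beta(n)}{1-\varepsilon}.$$
Both claims follow from Theorem 1.1 on letting $\varepsilon\to0$ slowly.

(b) Take $k=1$. Then $\beta(N)=z-\lambda_1$, and the assumption on the first term gives $\lambda_1/\sqrt N=o(z-\lambda_1)$.

At $n=\lfloor N/(1+\varepsilon)^2\rfloor$, Theorem 1.1 (i) and Lemma 5.1 show that every population has bias at least $(\sqrt{1+\varepsilon}-o(1))(z-\lambda_1)$. The same holds for all smaller $n$, by monotonicity. At $n=\lceil N/(1-\varepsilon)^2\rceil$, part (ii) gives a population with bias at most $(\sqrt{1-\varepsilon}+o(1))(z-\lambda_1)$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

## 6 Concluding remark

Corollary 1.2 (b) can be read as a budget. Keeping the sample spectrum below $z$ costs $\lambda/(\sqrt z-\sqrt\lambda)^2$ observations for each direction of variance $\lambda$. These costs add, and to leading order no dependence among the coordinates reduces the total. Unbiased importance sampling changes the population while keeping $\Sigma$, so the lower bound also applies to every such i.i.d. scheme.

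The lower bound concerns means. It cannot hold in probability for all populations, because the whole variance may be carried by data too rare to be observed. We have not tracked how $C$ depends on $\varepsilon$. The theorem identifies the leading term of the least bias only when $\beta(n)$ dominates $\sqrt{k/n}\,\Lambda$, so the sharp constant for $k$ proportional to $d$ is left open.
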